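# A SETH-Tight Exponent for Budgeted LQG Scheduling in Fixed State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chamon, Amice, and Ribeiro rate greedy linear-quadratic-Gaussian (LQG) schedules by a certificate $\alpha\in(0,1]$ computed from the system data. Their guarantee vanishes with $\alpha$. We determine the computational price of a guarantee that does not, for time-varying systems with a fixed number $n$ of states, invertible dynamics, positive definite weights, and a total or per-slot input budget. Let $\theta_n=\frac12\lfloor (n-1)^2/4\rfloor$. We compute a $(1-\epsilon)$-optimal schedule in time $\alpha^{-\theta_n}$ times a polynomial in the input length and $1/\epsilon$. For every $n\ge3$, the Strong Exponential Time Hypothesis (SETH) rules out a smaller exponent, even for an arbitrarily poor constant approximation factor. The problem has a fully polynomial approximation scheme for $n\le2$, and is NP-hard to approximate within any constant for $n\ge3$. These statements hold both for the control cost and for the cost reduction. The exponent comes from an invariant of the Riccati recursion that removes one dimension from the set of matrices that schedules can produce.

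## I. INTRODUCTION

A controller that can afford only a few actions must decide which actuators to use and when. With a quadratic cost, a given schedule is easy to evaluate by a Riccati recursion. Finding a good one is harder, because inputs that are of little use separately can be valuable together.

Chamon, Amice, and Ribeiro [1] study this problem through approximate supermodularity. They define an explicit eigenvalue ratio $\alpha$ and state that greedy search over $P$ matroids attains a fraction $\alpha/(\alpha+P)$ of the best cost reduction. Later guarantees for related problems also depend on conditioning [2], [3]. Remark 1 of [1] leaves open whether a constant factor is attainable, and suggests that it is not.

There is evidence on both sides. Sensor selection for Kalman filtering [4] and A-optimal design under partition constraints [5] admit no constant-factor approximation unless P = NP. Both reductions, however, use a growing dimension and concern the cost itself. In fixed dimension, static design problems can have approximation schemes [6]. For dynamic problems, a standard method is to prune the Riccati matrices generated by partial schedules [7], [8]. The size and error of such representations have been studied as functions of the accuracy [9], including through the multiplicative (Thompson) metric used here [10]. An approximation scheme is also known for banded quadratic problems with indicator variables, when the bandwidth and condition number are fixed [11]. To our knowledge, no earlier work determines how the running time must depend on conditioning.

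We determine this dependence for budget constraints and each fixed state dimension $n$. After formulating the problem (Section II), we show that schedules produce only about $\alpha^{-\theta_n}$ substantially different Riccati matrices (Section III), where

$$\theta_n=\tfrac12\left\lfloor (n-1)^2/4\right\rfloor,\qquad (\theta_1,\theta_2,\dots)=(0,\,0,\,\tfrac12,\,1,\,2,\,3,\dots).$$

This gives an approximation scheme with exponent $\theta_n$ (Section IV). In particular, for fixed $n$ and budget constraints, the ratio $\alpha/(\alpha+P)$ improves to $1-\epsilon$ in polynomial time whenever $n\le2$ or $1/\alpha$ is polynomially bounded. We then show that, under SETH, every constant-factor approximation needs the same exponent for $n\ge3$ (Section V). The same reduction confirms the suggestion of [1], already for three states and one cardinality constraint.

**Remark 1.** Throughout, $n$ is fixed, the data are rational, and $L$ is the input length in bits. Constants and polynomial degrees may depend on $n$. SETH asserts that for each $\epsilon>0$ there is a $k$ for which $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\epsilon)v})$. From [1] we take only the model and the formula for $\alpha$. None of our proofs relies on its supermodularity bounds.

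## II. PROBLEM FORMULATION

Let $\mathcal V=\{1,\dots,m\}$ be a set of inputs. Input $i$ acts only at time $k(i)\in\{0,\dots,N-1\}$. We number the inputs backward in time, so that $k(1)\ge\dots\ge k(m)$. Under a schedule $S\subseteq\mathcal V$, the state $x_k\in\mathbb R^n$ obeys

$$x_{k+1}=A_kx_k+\sum_{i\in S:\,k(i)=k}b_iu_i+w_k .$$

The vectors $x_0,w_0,\dots,w_{N-1}$ are independent centered Gaussians with covariances $\Pi_0,\Pi_1,\dots,\Pi_N$. The controller minimizes the expectation of $\sum_{k=0}^N x_k^TQ_kx_k+\sum_{i\in S}r_iu_i^2$. As in the guarantees of [1], $A_k$ is invertible, $Q_k\succ0$, and $r_i>0$. The optimal cost is

$$V(S)=\sum_{k=0}^N\operatorname{Tr}[\Pi_kP_k(S)],\tag{1}$$

where $P_N=Q_N$ and

$$M_k(S)=\Big(P_{k+1}(S)^{-1}+\sum_{i\in S:\,k(i)=k}r_i^{-1}b_ib_i^T\Big)^{-1},\qquad P_k(S)=Q_k+A_k^TM_k(S)A_k.\tag{2}$$

We use the usual interpretation of these matrices. The number $x^TP_k(S)x$ is the least noise-free cost from $x_k=x$. The number $x^TM_k(S)x$ is the least noise-free cost of the inputs from time $k$ on and the states from time $k+1$ on, given $A_kx_k=x$. Both decrease as $S$ grows, and both matrices can be computed exactly in polynomial time.

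Let $F(S)=V(\emptyset)-V(S)\ge0$ be the cost reduction, which is $-J(S)$ in [1]. Given a nonempty, downward closed family $\mathcal I$ of feasible schedules, write $V^\star=\min_{\mathcal I}V$ and $F^\star=\max_{\mathcal I}F$. A feasible $S$ is *$\rho$-optimal* if $F(S)\ge\rho F^\star$.

When all $\Pi_k\succ0$, set $H_k=A_k\Pi_kA_k^T$. The certificate of [1] is

$$\alpha=\min_{0\le k<N}\frac{\lambda_{\min}\big[H_k^{-1/2}P_{k+1}(\emptyset)^{-1}H_k^{-1/2}\big]}{\lambda_{\max}\big[H_k^{-1/2}M_k(\mathcal V)^{-1}H_k^{-1/2}\big]}.\tag{3}$$

Our upper bounds hold for a more favorable parameter, which is defined even without noise. Let $\beta$ be the largest number with $M_k(\mathcal V)\succeq\beta P_{k+1}(\emptyset)$ for all $k$. Since $M_k(\emptyset)=P_{k+1}(\emptyset)$,

$$\beta M_k(\emptyset)\preceq M_k(S)\preceq M_k(\emptyset)\quad\text{for all }S\text{ and }k.\tag{4}$$

**Proposition 1.** *Let $\tau=\sum_i r_i^{-1}b_i^TP_{k(i)+1}(\emptyset)b_i$. Then $\beta\ge1/(1+\tau)$, and hence $\log(1/\beta)\le\operatorname{poly}(L)$. If all $\Pi_k\succ0$ and $\chi$ is the maximum over $k$ of the ratio of the extreme eigenvalues of $H_kP_{k+1}(\emptyset)$, then $\beta/\chi\le\alpha\le\beta$.*

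*Proof.* See Appendix A. ∎

We say that $\mathcal I$ has *width* $\omega$ if it is given by an automaton with at most $\omega$ states per stage and transitions computable in time $\operatorname{poly}(L)$. The automaton reads whether $1,2,\dots,m$ belong to $S$, and rejects as soon as the set read so far is infeasible. Two feasible subsets of $\{1,\dots,t\}$ that lead to the same state therefore have the same feasible completions.

A total budget has width at most $m+1$, and so do per-slot budgets. Widths multiply under intersection. With a fixed number of physical actuators, per-actuator budgets and duty-cycle restrictions also have polynomial width: it suffices to store each actuator's number of uses and the time of its most recently read use.

## III. HOW MANY RICCATI MATRICES CAN SCHEDULES PRODUCE?

Using (4) alone, the count below would give the exponent $\frac12\lfloor n^2/4\rfloor$. Schedules, however, reach only a thin part of that matrix interval.

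### A. An invariant of the Riccati recursion

For $M\succ0$, the Cauchy–Schwarz inequality gives $(\phi^Tv)^2\le(v^TMv)(\phi^TM^{-1}\phi)$. Every matrix produced by a schedule nearly attains equality on some pair from a short list that does not depend on the schedule.

**Proposition 2.** *For each $k$, one can compute in polynomial time lists $\mathcal B_k$ and $\mathcal C_k$, of at most $m+n$ and $nN$ nonzero vectors, with the following property. For every schedule $S$, some $v\in\mathcal B_k$ and $\phi\in\mathcal C_k$ satisfy*

$$(v^TMv)(\phi^TM^{-1}\phi)\le n^2(\phi^Tv)^2,\qquad M=M_k(S).\tag{5}$$

The factor $n^2$ does not grow with the horizon, because the proof maintains an exact invariant.

*Proof.* Call $(X,Y)$ a *witness* for $P\succ0$ if

$$0\preceq X\preceq P^{-1},\qquad 0\preceq Y\preceq P,\qquad \operatorname{Tr}[XY]=1.$$

The matrix $Q_N$ has the witness $(Q_N^{-1}/n,\,Q_N)$. For $G,Q\succeq0$ and invertible $A$, a witness $(X,Y)$ for $P$ gives the following witnesses.

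| Matrix | Witness |
|---|---|
| $(P^{-1}+G)^{-1}$ | $\big(X+G,\ Y/(1+\operatorname{Tr}[YG])\big)$ |
| $P+Q$ | $\big(X/(1+\operatorname{Tr}[XQ]),\ Y+Q\big)$ |
| $A^TPA$ | $\big(A^{-1}XA^{-T},\ A^TYA\big)$ |

In the first row, the trace condition and the bound on $X+G$ are immediate. The condition $Y\preceq P$ is equivalent to $Y^{1/2}P^{-1}Y^{1/2}\preceq I$. Hence

$$Y^{1/2}(P^{-1}+G)Y^{1/2}\preceq(1+\operatorname{Tr}[YG])I,$$

which is the remaining bound. The second row follows by exchanging $P$ with $P^{-1}$ and $X$ with $Y$. The third is a change of basis. Recursion (2) uses only these operations, so $M=M_k(S)$ has a witness.

By $LDL^T$ factorization, write $Q_N^{-1}$ and each $Q_j$ as a positive combination of the outer products of $n$ rational vectors. Let $\mathcal B_k$ contain the vectors of $Q_N^{-1}$ and the nonzero $b_i$ with $k(i)\ge k$, each multiplied by the matrices $A_j^{-1}$ that the third row subsequently applies to it. Let $\mathcal C_k$ contain the vectors of $Q_{k+1},\dots,Q_N$, multiplied in the same way by the $A_j^T$.

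The witness then has the form $X=\sum_{v\in\mathcal B_k}x_vvv^T$ and $Y=\sum_{\phi\in\mathcal C_k}y_\phi\phi\phi^T$, with nonnegative coefficients. Therefore

$$\sum_{v,\phi}x_vy_\phi(v^TMv)(\phi^TM^{-1}\phi)=\operatorname{Tr}[XM]\operatorname{Tr}[YM^{-1}]\le n^2=n^2\sum_{v,\phi}x_vy_\phi(\phi^Tv)^2 .$$

Some pair of positive weight satisfies (5). ∎

### B. Rounding and counting

Inequality (5) says that $M$ approximately splits into a scalar along $v$ and a form on the hyperplane $\phi^\perp$. Only the second part contributes a power of $\beta$ to the count.

**Proposition 3.** *Let $1/\eta\ge4n$ be an integer, and let $\gamma=\big(\frac{1+2n\eta}{1-2n\eta}\big)^2$. For each $k$, one can assign a key to $M_k(S)$ in time $\operatorname{poly}(L,1/\eta)$ so that:*

1. *matrices $M,M'$ with the same key satisfy $M\preceq\gamma M'$;*
2. *at most $\beta^{-\theta_n}\operatorname{poly}(L,1/\eta)$ keys occur over all schedules.*

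*Proof.* **Coordinates.** Let $M=M_k(S)$, and take the first pair $(v,\phi)$ that satisfies (5). Then $\phi^Tv\ne0$. Complete $v$ to a basis with vectors of $\phi^\perp$. By Gram–Schmidt and scaling by powers of two, choose them rational and such that the Schur complement of the $(1,1)$ entry of $M_k(\emptyset)$ lies between $I/4$ and $I$. This basis depends only on $k$ and the pair.

In this basis, (5) reads $M_{11}(M^{-1})_{11}\le n^2$. By (4) and the monotonicity of Schur complements, the corresponding complement of $M$ lies between $\beta I/4$ and $I$.

Factor $M=R^TR$ with $R$ upper triangular, permuting coordinates $2,\dots,n$ so that the largest available pivot is always chosen. Then

$$1\ge R_{22}\ge\dots\ge R_{nn}\ge\sqrt\beta/2,\qquad |R_{ij}|\le R_{ii}\quad(2\le i\le j).\tag{6}$$

Also, $R_{11}^2$ lies between $\beta$ and $1$ times the $(1,1)$ entry of $M_k(\emptyset)$. Write the first row of $R$ as $(R_{11},z^TR')$, where $R'$ is the trailing block. Since $M_{11}(M^{-1})_{11}=1+\|z\|^2$, we have $\|z\|\le n$.

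**Rounding.** We form $\tilde R=(I+E)R$, with $E$ upper triangular and $0\le E_{ij}\le2\eta$. First choose each $E_{ii}$ so that $s_i=\tilde R_{ii}$ is $R_{ii}$ rounded up to an integer power of $1+\eta$. Then, in each row $i$ and for $j=i+1,\dots,n$ in turn, choose the least $E_{ij}\ge0$ that makes $\tilde R_{ij}$ an integer multiple of $\eta s_j$. This leaves earlier columns unchanged, and $E_{ij}\le\eta s_j/R_{jj}\le2\eta$.

The key consists of the pair, the permutation, and $\tilde R$. It can be computed in rational arithmetic, because the squared pivots, the rows of $R$ divided by their diagonal entries, and the numbers $E_{ij}R_{jj}$ for $i<j$ are all rational. Since $\|E\|\le2n\eta\le\frac12$,

$$(1-2n\eta)^2M\preceq\tilde R^T\tilde R\preceq(1+2n\eta)^2M .$$

This proves the first claim.

**Counting.** There are polynomially many pairs and permutations. Each $s_i$ takes $O((1+\log(1/\beta))/\eta)$ values. Fix all of these.

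For $2\le i<j$, (6) gives $|\tilde R_{ij}|\le2s_i$ and $s_i\ge s_j$. This entry therefore takes at most $5s_i/(\eta s_j)$ values. Moreover,

$$\prod_{2\le i<j\le n}\frac{s_i}{s_j}=\prod_{l=2}^{n-1}\Big(\frac{s_l}{s_{l+1}}\Big)^{(l-1)(n-l)}\le\Big(\frac4{\sqrt\beta}\Big)^{\lfloor(n-1)^2/4\rfloor}=O(\beta^{-\theta_n}).$$

It remains to count first rows once the trailing block $\tilde R'=(I+E')R'$ is fixed. The first row is $(s_1,\tilde z^T\tilde R')$, where

$$\tilde z^T=\big((1+E_{11})z^T+(E_{12},\dots,E_{1n})\big)(I+E')^{-1},\qquad\|\tilde z\|\le4n .$$

Index $\tilde z$ by $2,\dots,n$. The entries $\tilde R_{12},\dots,\tilde R_{1,j-1}$ determine $\tilde z_2,\dots,\tilde z_{j-1}$. They thus confine $\tilde R_{1j}$ to an interval of length $8ns_j$, which leaves $O(1/\eta)$ values. Multiplying the counts proves the second claim. ∎

## IV. NEAR-OPTIMAL SCHEDULING BY PRUNING

**Theorem 1.** *Fix $n$. Consider an instance with invertible $A_k$, with $Q_k\succ0$ and $\Pi_k\succeq0$, and with constraints of width $\omega$. For $\epsilon\in(0,1)$, a feasible schedule $S$ satisfying both*

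$$F(S)\ge(1-\epsilon)F^\star\qquad\text{and}\qquad V(S)\le(1+\epsilon)V^\star$$

*can be computed deterministically in time $\omega\,\beta^{-\theta_n}\operatorname{poly}(L,1/\epsilon)$. When $\alpha$ is defined, this is at most $\omega\,\alpha^{-\theta_n}\operatorname{poly}(L,1/\epsilon)$.*

For $n\le2$ and polynomial width, this is a fully polynomial approximation scheme, however badly the system is conditioned.

Keeping one schedule per key and automaton state suffices to approximate $V$. The reduction $F$ needs more care, since it can be far smaller than the resulting error in $V$. The following lemma provides the additional structure.

**Lemma 1.** *Fix $t$, let $k=k(t)$, and fix $U\subseteq\{t+1,\dots,m\}$. For $S\subseteq\{1,\dots,t\}$, put $M=M_k(S)$ and $V_>(S)=\sum_{j>k}\operatorname{Tr}[\Pi_jP_j(S)]$. Then*

$$V(S\cup U)=V_>(S)+\Psi(M),\qquad F(S\cup U)=F(S)+\|\ell(M)\|_M^2 .\tag{7}$$

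*The function $\Psi$, the affine map $\ell$, and the family of seminorms $\|\cdot\|_M$ do not depend on $S$. If $M\preceq\gamma M'$ with $\gamma\ge1$, then $\Psi(M)\le\gamma\Psi(M')$ and $\|\cdot\|_{M'}^2\le\gamma\|\cdot\|_M^2$.*

*Proof.* For $j>k$ we have $P_j(S\cup U)=P_j(S)$. For $j\le k$, start from $x_j=x$ and let $u$ collect the inputs of $U$ at times $j,\dots,k$. Minimizing over the inputs of $S$ first gives

$$x^TP_j(S\cup U)x=\min_u\Big\{x^TO_jx+2u^T\Theta_jx+u^T\Gamma_ju+(\Phi_jx+C_ju)^TM(\Phi_jx+C_ju)\Big\}.$$

The first three terms are the nonnegative cost of $u$ and of $x_j,\dots,x_k$. All coefficient matrices other than $M$ are independent of $S$, and $\Gamma_j\succ0$. Substituting into (1) defines $\Psi$ and proves its stated property.

At $u=0$, the expression in braces equals $x^TP_j(S)x$. Completing the square gives

$$P_j(S)-P_j(S\cup U)=Z_j^T(\Gamma_j+C_j^TMC_j)^{-1}Z_j,\qquad Z_j=\Theta_j+C_j^TM\Phi_j .$$

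Take $\ell(M)=(Z_j)_{j\le k}$ and $\|Z\|_M^2=\sum_{j\le k}\operatorname{Tr}[\Pi_jZ_j^T(\Gamma_j+C_j^TMC_j)^{-1}Z_j]$. The comparison of seminorms holds because inversion reverses the semidefinite order. ∎

To preserve the affine map $\ell$ without knowing $U$, we use the barycentric spanners of Awerbuch and Kleinberg [12]. Every finite subset of $\mathbb R^d$ contains a basis of its span in which all its points have coordinates in $[-2,2]$. Such a basis can be found with $O(d^2\log d)$ linear optimizations over the set. Rounding in a basis adapted to the points is the idea behind geometric coresets [13].

**Algorithm 1.** Start with the list $\{\emptyset\}$. For $t=1,\dots,m$:

1. Replace each listed $S$ by the candidates $S$ and $S\cup\{t\}$, and discard infeasible ones.
2. Group the candidates by automaton state and by the key of $M_{k(t)}(S)$.
3. In each group, compute a barycentric spanner of the points $(1,M_{k(t)}(S))$. Split the group into classes by rounding their coordinates down to multiples of $\eta$.
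4. In each class, keep one schedule that maximizes $F$ and one that minimizes $V_>$.

Return the schedule of least cost in the final list.

*Proof of Theorem 1.* Let $d=n^2+1$. By Proposition 3, each list has at most $\omega\beta^{-\theta_n}\operatorname{poly}(L,1/\eta)\,(5/\eta)^d$ members. Grouping is done by sorting, and each spanner takes a constant number of passes over its group. The time is therefore linear in the list size, up to a factor $\operatorname{poly}(L,1/\eta)$.

Consider a candidate $S$ at stage $t$ and a set $U\subseteq\{t+1,\dots,m\}$ with $S\cup U\in\mathcal I$. The same completion is feasible for every member of the group of $S$. Let $S'$ and $S''$ be the schedules kept from its class, so that $F(S')\ge F(S)$ and $V_>(S'')\le V_>(S)$. Lemma 1 gives

$$V(S''\cup U)\le\gamma V(S\cup U).\tag{8}$$

Let $M$ and $M'$ be the matrices of $S$ and $S'$, and let $M^{(i)}$ be those of the spanner. By (7) and feasibility, every matrix $\hat M$ in the group satisfies $\|\ell(\hat M)\|_{\hat M}^2\le F^\star$. Hence $\|\ell(M^{(i)})\|_{M'}^2\le\gamma F^\star$.

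Now $\ell(M)$ is linear in $(1,M)$, and the spanner coordinates of $(1,M)$ and $(1,M')$ differ by at most $\eta$. It follows that

$$\|\ell(M)\|_M^2\le\gamma\Big(\|\ell(M')\|_{M'}+d\eta\sqrt{\gamma F^\star}\Big)^2\le\|\ell(M')\|_{M'}^2+O(\eta)F^\star .$$

By (7),

$$F(S'\cup U)\ge F(S\cup U)-O(\eta)F^\star.\tag{9}$$

Apply (8) at each stage, with $U$ the unread part of a fixed optimal schedule. The final list then contains a schedule of cost at most $\gamma^mV^\star$. Applying (9) in the same way, it also contains a schedule with reduction at least $(1-O(m\eta))F^\star$. Since $V+F$ is constant, the returned schedule meets both bounds. Taking $1/\eta$ to be a sufficiently large integer of order $m/\epsilon$ completes the proof. ∎

**Remark 2.** Some restriction on the constraints is necessary. Take $n=1$, one input per slot, $Q_k=b_i=r_i=1$, $A_k=\delta$, and $\Pi_k=\delta^{-2}$, with $\delta$ small. Then $\alpha\ge1/3$ and $F(S)=|S|/2+O(N\delta^2)$. Three partition matroids now encode maximum three-dimensional matching, which has no polynomial-time approximation scheme unless P = NP [14].

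## V. A MATCHING LOWER BOUND

Call an instance *regular* if all $A_k$ are invertible, all $Q_k$ and $\Pi_k$ are positive definite, and at most two inputs are available at each time.

**Theorem 2.** *Fix $n\ge3$ and $\rho\in(0,1]$. Fix also one type of constraint: a total budget, or a budget of one input per slot. Suppose that, on every regular time-varying instance with $n$ states, a deterministic algorithm returns a feasible $S$ with*

$$F(S)\ge\rho F^\star\qquad\text{or}\qquad V(S)\le V^\star/\rho .$$

1. *Unless P = NP, the algorithm does not run in polynomial time.*
2. *Unless SETH fails, it does not run in time $\alpha^{-\theta_n+\zeta}\operatorname{poly}(L)$ for any $\zeta>0$.*

Under SETH, therefore, obtaining one percent of the best cost reduction requires the same power of $1/\alpha$ as obtaining ninety-nine percent. The proof makes the system store a matrix with $2\theta_n$ entries, each to a precision of about $\sqrt\alpha$.

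### A. Subset sums of matrices

We use the following result of Abboud, Bringmann, Hermelin, and Shabtay [15]. Under SETH, for every $\epsilon>0$ there is a $\delta>0$ such that Subset Sum with $\nu$ items and target $T$ cannot be solved in time $O(T^{1-\epsilon}2^{\delta\nu})$.

Let $p=\lfloor(n-1)/2\rfloor$ and $q=n-1-p$, so that $pq=2\theta_n$ and $q\le p+1$. A *matrix instance* consists of an integer $B\ge2$, items $D_1,\dots,D_\nu\in\{0,\dots,B-1\}^{q\times p}$, and a target $D_0\in\{0,\dots,\nu B\}^{q\times p}$. It is *solvable* if some subset of the items sums to $D_0$.

**Proposition 4.** *Fix $n\ge3$ and an integer $K\ge p$. From a matrix instance, one can build in time $\operatorname{poly}(\nu,\log B)$ a regular scheduling instance with the following properties, where $s$ is the number of slots that have inputs.*

1. *$1/\alpha\le B^2\operatorname{poly}(\nu)$ and $|V(\emptyset)-K|\le1$.*
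2. *If the matrix instance is solvable, some schedule with at most one input per slot has $V(S)\le3$.*
3. *Otherwise, every schedule with $|S|\le s$ has $V(S)\ge K-p-1$.*

*Proof of Theorem 2.* Fix $K>(p+6)/\rho$. Run the algorithm on the instance of Proposition 4, with total budget $s$ or with one input per slot. Either constraint implies $|S|\le s$.

If the matrix instance is unsolvable, the output has $V(S)\ge K-p-1$. If it is solvable, then $V^\star\le3$ and $F^\star\ge K-4$. The output then satisfies $V(S)\le3/\rho$ or $V(S)\le K+1-\rho(K-4)$, and both bounds are below $K-p-1$. Evaluating $V(S)$ thus decides solvability.

Now take a Subset Sum instance with $\nu$ items, each at most the target $T$. Let $B=\lfloor T^{1/(pq)}\rfloor+1$, and arrange the $pq$ base-$B$ digits of item $i$ in a matrix $D_i$. A subset sums to $T$ exactly when its matrices sum to some $D_0\in\{0,\dots,\nu B\}^{q\times p}$ whose entries, weighted by their place values, add up to $T$.

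There are at most $(\nu+1)^{pq}$ such targets, and they can be listed in polynomial time. Indeed, the less significant entries determine the residue of the next entry modulo $B$. Trying every target proves the first claim.

For the second claim, we may assume $\zeta<\theta_n$. The total time would be

$$B^{2(\theta_n-\zeta)}\operatorname{poly}(\nu,\log T)\le T^{1-\zeta/(2\theta_n)}\operatorname{poly}(\nu),$$

contrary to [15]. ∎

### B. Proof of Proposition 4

We first build an instance with singular dynamics and semidefinite weights. For such data, $P_k(S)$ is defined as the least noise-free cost, and $V$ is given by (1).

**Parameters.** For $j=1,\dots,K$, let $f_j=(1,j,\dots,j^{p-1})^T$, and let $f=\max_j\|f_j\|_1$. Any $p$ of these vectors are linearly independent. By compactness, there is a $\kappa\in(0,1]$ such that

$$\#\{j:\ |h^Tf_j|<\kappa\}\le p-1\quad\text{for every unit vector }h.\tag{10}$$

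Fix an integer $\Lambda\ge2K(4+Kf)/\kappa$, and put $\bar y=\Lambda^Kf$. These constants depend only on $n$ and $K$. Set

$$W=(K+1)(p+1)\nu,\qquad\mu=2W\bar y,\qquad C=\mu\nu B .$$

With $e_l$ denoting standard basis vectors, define $g_l\in\mathbb R^p$ and $\xi_{il}\in\mathbb R^q$ by

$$g_0=-(e_1+\dots+e_p),\quad\xi_{i0}=Ce_1,\qquad g_l=e_l,\quad\xi_{il}=D_ie_l+Ce_1\quad(1\le l\le p).$$

Then $\|\xi_{il}\|\le2C$. For bits $\sigma_0,\dots,\sigma_p$, column $l$ of $\sum_{l'=0}^p\sigma_{l'}\xi_{il'}g_{l'}^T$ equals

$$\sigma_lD_ie_l+C(\sigma_l-\sigma_0)e_1 .\tag{11}$$

Equal bits thus produce $0$ or $D_i$, while unequal bits produce a large entry.

**The system.** The state is $(y,z,a)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, with $x_0=0$ and $Q_0=0$. Each step applies a linear map, adds its inputs or noise, and charges the resulting state. The map leaves unmentioned coordinates unchanged. There are no inputs, noise, or charges other than those listed.

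First, for $j=1,\dots,K$, there are two steps:

- *Noise step.* Set $a\leftarrow0$, and add noise of variance one to $a$.
- *Load step.* Offer the input $(\Lambda^{K+1-j}f_j,\,0,\,-1)$ with weight $1/K$. Charge $a^2$.

Then come $K+1$ identical *rounds*, each consisting of the following steps:

- *Reset step.* Set $z\leftarrow-D_0y$ and $a\leftarrow0$.
- *Write steps* $(i,l)$, for $i=1,\dots,\nu$ and, within each $i$, for $l=0,\dots,p$. Set $a\leftarrow g_l^Ty$. Offer the two inputs $(0,\,\sigma\xi_{il},\,-1)$, $\sigma\in\{0,1\}$, each with weight $\mu^{-2}$. Charge $(2CW)^2a^2$.

The last write step of each item also charges $\|z\|^2/C^2$. The last write step of each round charges a further $\|z\|^2$. There are $W$ write steps, so $s=K+W$.

Encoding a bit as a choice between two vectors whose coefficient is forced also occurs in [5]. There each choice has its own coordinate, whereas here all choices reuse the coordinate $a$.

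By (1), $V(S)=\sum_{j=1}^Kc_j(S)$, where $c_j(S)$ is the least noise-free cost from the state $(0,0,1)$ just before load step $j$. In particular, $c_j(S)\le c_j(\emptyset)=1$ and $V(\emptyset)=K$.

**Solvable instances.** Suppose $\sum_i\sigma_iD_i=D_0$. Schedule all load inputs, and schedule input $\sigma_i$ at every write step of item $i$.

To bound $c_j$, apply $u=1$ at load step $j$ and $u=0$ at later load steps. This costs $1/K$ and leaves $\|y\|_1\le\bar y$. At each write step, apply $u=g_l^Ty$, so that $|u|\le\bar y$ and $a=0$. By (11), after item $i$,

$$z=\Big(\sum_{i'\le i}\sigma_{i'}D_{i'}-D_0\Big)y,\qquad\|z\|^2\le q(\nu B\bar y)^2,$$

and $z=0$ at the end of each round. The rounds therefore cost at most

$$\big(W+(K+1)\nu q\big)\bar y^2/\mu^2\le1/(2W)\le1/K.\tag{12}$$

Thus $c_j\le2/K$ for every $j$, and $V(S)\le2$.

**Unsolvable instances.** Let $|S|\le K+W$. The coordinate $y$ is constant during the rounds. We claim that there is a unit vector $h$, depending only on $S$, such that

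$$|h^Ty|\le4\quad\text{on every trajectory whose cost during the rounds is at most }1.\tag{13}$$

If some write step has no scheduled input, its charge forces $|g_l^Ty|\le1$. We then take $h=g_l/\|g_l\|$.

Otherwise, at most $K$ write steps have two scheduled inputs. Some round therefore has exactly one input $\sigma_{il}$ at every write step. In this round, each applied input is $u=g_l^Ty-a$, where the resulting value $a$ satisfies $|a|\le1/(2CW)$. Since $\|\xi_{il}\|\le2C$, after item $i$ we have

$$\|z-X_iy\|\le1,\qquad X_i=-D_0+\sum_{i'\le i}\sum_{l=0}^p\sigma_{i'l}\xi_{i'l}g_l^T.\tag{14}$$

There are two cases.

- *Some item has unequal bits.* Let $i$ be the first such item. By (11), the first row of $X_i$ has an entry of magnitude at least $C-\nu B\ge C/2$. The charge after item $i$ gives $\|z\|\le C$, so $\|X_iy\|\le2C$. Take $h$ to be that row, normalized.
- *Every item has equal bits.* By unsolvability, $X_\nu$ is a nonzero integer matrix. The last charge gives $\|z\|\le1$, so $\|X_\nu y\|\le2$. Take $h$ to be any nonzero row, normalized.

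This proves (13).

Now let $j$ satisfy $|h^Tf_j|\ge\kappa$, and take a trajectory attaining $c_j(S)\le1$. Let $u_j,\dots,u_K$ be its load inputs, with value zero where none is scheduled. The load steps charge $(1-u_j)^2$ and $u_{j'}^2$ for $j'>j$, so $|u_{j'}|\le1$ for $j'>j$. Since $y=\sum_{j'\ge j}\Lambda^{K+1-j'}f_{j'}u_{j'}$, (13) gives

$$\kappa\Lambda^{K+1-j}|u_j|\le4+Kf\Lambda^{K-j}.$$

By the choice of $\Lambda$, we get $|u_j|\le1/(2K)$. Hence $c_j(S)\ge(1-u_j)^2\ge1-1/K$. By (10),

$$V(S)\ge(K-p+1)(1-1/K)\ge K-p .$$

**The certificate.** An unforced trajectory that starts at an input vector satisfies $\|y\|_1\le\bar y$, $\|z\|\le2C$, and $|a|\le\bar y$ throughout. Each of its charges is therefore $O(C^2W^2)$. There are $O(\nu)$ steps and inputs, and every $r_i\ge\mu^{-2}$. Thus

$$\tau\le B^2\operatorname{poly}(\nu).$$

Appendix B makes the instance regular. The modification changes each $V(S)$ and $\tau$ by at most $1$, and it ensures $\chi=O(\nu)$. Proposition 1 then gives $1/\alpha\le\chi(1+\tau)\le B^2\operatorname{poly}(\nu)$, and all three claims follow. ∎

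### C. An unconditional example

The same system shows that the exponent in Proposition 3 is optimal without any complexity assumption.

**Proposition 5.** *Fix $n\ge3$. For every power of two $B\ge2$, there is a regular instance with horizon $O(\log B)$ and $1/\alpha\le B^2\operatorname{polylog}B$ that has the following property. At some time $k$, there are $B^{2\theta_n}$ schedules, each with at most one input per slot, such that $M_k(S')\not\preceq2M_k(S)$ for any two distinct ones.*

*Proof.* Take $K=p$ and $D_0=0$. As items, take all matrices with a single nonzero entry equal to a power of two below $B$. Each $X\in\{0,\dots,B-1\}^{q\times p}$ is then a subset sum. Let $S_X$ be the corresponding schedule.

Let $k$ be the time of the first write step of the last round. Suppose $X$ and $X'$ differ in column $l$, and consider the state $(3e_l,-3Xe_l,0)$ at time $k$. It is the state that a reset with target $X$ would produce from $y=3e_l$.

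Under $S_X$, its cost is at most $1/(2W)\le1/8$ by (12). Under $S_{X'}$, its cost exceeds $1$, since otherwise (14) would give $3\|(X'-X)e_l\|\le2$. For a sufficiently small $\delta$ in Appendix B, these costs remain below $1/4$ and above $3/4$. Hence $P_k(S_{X'})\not\preceq2P_k(S_X)$, and (2) gives the claim. ∎

## VI. CONCLUSION

For budgeted LQG scheduling in fixed dimension, the certificate of [1] bounds the time needed to find a near-optimal schedule. Its exponent is $\frac12\lfloor(n-1)^2/4\rfloor$, and under SETH no constant-factor approximation has a smaller one. Unless P = NP, polynomial-time approximability ends exactly between two and three states. The hard instances are time-varying and use process noise, so the best exponent for time-invariant or noise-free systems remains open. We have not optimized the polynomial factor in Theorem 1, whose degree is $O(n^2)$.

## APPENDIX

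### A. Proof of Proposition 1

Fix $k$ and $x$. Let $o$ stack the vectors $Q_j^{1/2}x_j$, $j>k$, along the unforced trajectory with $x_{k+1}=x$. For each input with $k(i)\ge k$, let $v_i$ be the corresponding stack for a unit impulse at input $i$. Then $\|o\|^2=x^TP_{k+1}(\emptyset)x$ and $\|v_i\|^2=b_i^TP_{k(i)+1}(\emptyset)b_i$.

For every $u$, the triangle and Cauchy–Schwarz inequalities give

$$\|o\|^2\le\Big(\big\|o+\textstyle\sum_iu_iv_i\big\|+\sum_i|u_i|\|v_i\|\Big)^2\le(1+\tau)\Big(\big\|o+\sum_iu_iv_i\big\|^2+\sum_ir_iu_i^2\Big).$$

The minimum of the last factor is $x^TM_k(\mathcal V)x$. Hence $\beta\ge1/(1+\tau)$. The number $\tau$ has polynomial bit length, which bounds $\log(1/\beta)$.

Substituting $M_k(\mathcal V)^{-1}\preceq\beta^{-1}P_{k+1}(\emptyset)^{-1}$ into (3) gives $\alpha\ge\beta/\chi$. Conversely, (3) implies

$$\alpha H_k^{-1/2}M_k(\mathcal V)^{-1}H_k^{-1/2}\preceq H_k^{-1/2}P_{k+1}(\emptyset)^{-1}H_k^{-1/2}.$$

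Thus $M_k(\mathcal V)\succeq\alpha P_{k+1}(\emptyset)$, and $\beta\ge\alpha$. ∎

### B. Making the instance of Proposition 4 regular

**Dynamics and weights.** Replace each $A_k$ by $A_k+\delta I$ and each $Q_k$ by $Q_k+\delta I$, with $0<\delta\le1$. In the order $(y,z,a)$, the original $A_k$ are lower triangular with diagonal entries in $\{0,1\}$. The new ones are therefore invertible.

Minimizing over all inputs at once writes each $P_k(S)$ as $O-\Theta^T\Gamma^{-1}\Theta$, with $\Gamma\succeq\mu^{-2}I$ for all $\delta\in[0,1]$. The entries of $O$, $\Theta$, and $\Gamma$ are polynomials in $\delta$ of degree $O(N)$, with coefficients bounded by $2^{\operatorname{poly}(\nu,\log B)}$. The derivative of $P_k(S)$ in $\delta$ has a bound of the same form, uniformly in $S$. We can thus choose $\delta=2^{-\operatorname{poly}(\nu,\log B)}$ so that $\tau$ and every $V(S)$ change by at most $1/2$. Any smaller positive $\delta$ also works.

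**Covariances.** Using the perturbed data, define $\Delta_k=(A_k^TP_{k+1}(\emptyset)A_k)^{-1}$ for $k<N$, and $\Delta_N=I$. Replace each original covariance $\Pi_k^0$ by

$$\Pi_k=\Pi_k^0+\epsilon_k\Delta_k\succ0,\qquad\epsilon_k=\frac1{2(N+1)\operatorname{Tr}[\Delta_kP_k(\emptyset)]}.$$

This leaves $\tau$ unchanged. Since $P_k(S)\preceq P_k(\emptyset)$, it raises each $V(S)$ by at most $1/2$. Moreover,

$$H_kP_{k+1}(\emptyset)=A_k\Pi_k^0A_k^TP_{k+1}(\emptyset)+\epsilon_kI .$$

If $\Pi_k^0=0$, this matrix is a multiple of the identity. Otherwise, step $k$ is a load step, so $A_k=(1+\delta)I$ and $Q_k=\delta I\preceq\Delta_k^{-1}$. Then $n\le\operatorname{Tr}[\Delta_kP_k(\emptyset)]\le2n$, and $1/(4n(N+1))\le\epsilon_k\le1$. The eigenvalues of $H_kP_{k+1}(\emptyset)$ lie between $\epsilon_k$ and $\epsilon_k+\operatorname{Tr}[\Pi_k^0P_k(\emptyset)]\le K+2$. Therefore

$$\chi\le4n(N+1)(K+2)=O(\nu),$$

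independently of $\delta$. All new data are rational and computable in time $\operatorname{poly}(\nu,\log B)$. ∎
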